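# The Sample Complexity of Learning Linear Objectives for Combinatorial Decisions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many learned systems act by maximizing a linear score over exponentially many combinatorial objects, such as paths, parse trees or sequence alignments. The standard bound on the data needed to train such a system for a task loss is the number of parameters times the logarithm of the number of feasible decisions. This logarithm can be as large as the problem itself, and it has been unclear whether combinatorial problems really incur it.

We show that the answer is governed by numerical precision. With $d$ integer features of total size at most $L$, the pseudo-dimension is at most $2d\log_2(12L)$ for every loss and any number of decisions. We prove that this bound is essentially tight in two standard models. In predict-then-optimize with decisions in $\{0,1\}^m$ and $p$ covariates of $b$ bits, the worst-case sample complexity is $mp\cdot\min\{b,m\}^{1-o(1)}/\varepsilon^2$, under mild lower bounds on $b$ and $p$. The known bound of order $m^2p$ is therefore nearly optimal for real covariates, and too large by almost a factor of $m$ at low precision. For aligning sequences of length $n$ with a learned substitution matrix, the sample complexity is $\Theta(d\log n/\varepsilon^2)$.

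## 1 Introduction

Predictions are often passed to an optimization routine. A navigation service predicts travel times and computes a shortest path. A tagger scores transitions and returns the best label sequence. An aligner scores pairs of letters and returns the best alignment. In each case a parameter vector defines a linear objective, and we want to choose it from examples so that the resulting *decisions* have small loss.

A decision is a discontinuous function of the parameters, so distribution-free guarantees count the ways in which it can change. With $d$ parameters and $K$ feasible decisions, comparing all pairs of decisions gives a sample complexity of order $d\log K$. This is the form of the bounds of El Balghiti et al. [1] for predict-then-optimize and of Balcan et al. [2] for sequence alignment. In both, $K$ is exponential in the size of the problem, and [1] leaves matching minimax lower bounds to future work.

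The factor $\log K$ is needed when feature vectors may be arbitrary real points, such as the vertices of a regular polygon [3]. Combinatorial problems do not offer this freedom, because their features are counts, or products of binary decision variables with covariates. In this work, we determine when they incur the factor nonetheless.

### 1.1 Our Contributions

We first show that for integer features of $\ell_1$ norm at most $L$, the factor $\log K$ can be replaced by $\log L$ (Theorem 1). The reason is that the sum of the chosen feature vectors over a sample determines every decision made on that sample.

Our main result is a nearly matching lower bound for predict-then-optimize over binary decisions, from logarithmic precision up to real covariates (Theorem 2). It applies to all learners, including those that do not output a linear predictor. The proof stores information in the parameters through a locally decodable code over the reals, and uses the covariates to decode it.

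We then determine the sample complexity of tuning sequence alignment up to a constant (Theorem 3). The table lists the coefficient of $1/\varepsilon^2$, together with the best earlier bounds that we know of.

| Model | Earlier upper bound | Earlier lower bound | This work |
|---|---|---|---|
| Binary decisions, real covariates | $m^2p$ | $mp$ | $m^{2-o(1)}p$ |
| Binary decisions, $b$-bit covariates, $2\log_2 m\le b\le m$ | $m^2p$ | $mp$ | $mp\,b^{1-o(1)}$ |
| Alignment with $d$ scores | $d\min\{n,d\}\log n$ | $\log n$ | $\Theta(d\log n)$ |

The first two rows are worst cases over the feasible set. Their lower bounds require $p$ to exceed a subpolynomial function of $\min\{b,m\}$.

**Organization:** Section 2 discusses related work, and Section 3 defines the model. Section 4 presents the general upper bound and the result for predict-then-optimize. Section 5 treats sequence alignment, and Section 6 concludes. Appendix A contains the full lower-bound construction.

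## 2 Literature Review

The predict-then-optimize loss was introduced by Elmachtoub and Grigas [4]. For linear predictors, El Balghiti et al. [1] bound the generalization error on $N$ samples by $O(\sqrt{mp\log(NK)/N})$. Hu et al. [5] give lower bounds in terms of the Natarajan dimension, which is at most $mp$. For the zero-one loss, Daniely and Shalev-Shwartz [3] avoid the factor $\log K$ with a compression scheme. Our lower bound shows that no learner can do so for the predict-then-optimize loss. Margin bounds [1, 6] depend on norms and margins, about which we assume nothing.

In data-driven algorithm design, Balcan et al. [2] bound the pseudo-dimension of alignment with $d$ features by $O(dn\log n+d\log d)$. They obtain the tight value $\Theta(\log n)$ for the three-parameter affine-gap model. In a related pricing model with $d$ goods, Hsu et al. [7] give a nearly linear bound for demand and a nearly quadratic bound for welfare.

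Integrality has been used to count the behaviors of inference algorithms. Pachter and Sturmfels [8] count the vertices of the lattice polytope of a single input, and Huggins and Yoshida [9] treat lists of best alignments through Minkowski sums. Elizalde and Woods [10] show that, for fixed $d$, the number of distinct predictors is at most of order $L^{d(d-1)}$, and that this order is attained. Counting predictors thus gives $d^2\log L$ and no better. We instead count their restrictions to a sample.

Our main construction builds on matching vector codes [11, 12], and in particular on the use in [12] of Behrend's spheres [13]. To obtain nearly linear length, we split each vector into its binary digits and decode along subspaces in place of lines. We also write a number and its square in binary, a device of Kortenkamp et al. [14] for building 0/1 polytopes with large planar projections.

## 3 Model and Problem Formulation

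This section defines linear predictors (Section 3.1), the predict-then-optimize model (Section 3.2), and the measures by which we judge a learner (Section 3.3).

### 3.1 Preliminaries and Linear Predictors

Each input $x$ has a finite, nonempty, ordered set $Y_x$ of decisions, a feature map $\Psi_x:Y_x\to\mathbb R^d$, and a base score $f_x:Y_x\to\mathbb R$. For $w\in\mathbb R^d$, the prediction $y_w(x)$ is the first maximizer in $Y_x$ of
$$f_x(y)+\langle w,\Psi_x(y)\rangle .$$
The order only breaks ties, and does not depend on $w$. Base scores are arbitrary in our upper bounds and zero in our lower bounds.

An *example* is a pair $(x,\ell)$, where $\ell:Y_x\to[0,1]$ is a loss. A *model* specifies the inputs and the admissible examples. Its features are *$L$-integral* if $\Psi_x(y)\in\mathbb Z^d$ and $\|\Psi_x(y)\|_1\le L$ for all $x$ and $y$, where $L\ge1$ is an integer.

### 3.2 Predict-then-Optimize over Binary Decisions

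Fix a feasible set $Y\subseteq\{0,1\}^m$. An input is a covariate vector $u\in\mathbb R^p$. A matrix $W\in\mathbb R^{m\times p}$ predicts the reward vector $Wu$, and the decision maximizes $y^\top Wu$ over $Y$. Thus $d=mp$ and $\Psi_u(y)=yu^\top$.

An example reveals the true reward vector $\xi\in\mathbb R^m$. Its loss is
$$\ell_\xi(y)=\max_{y'\in Y}\langle\xi,y'\rangle-\langle\xi,y\rangle ,$$
and $\xi$ is admissible if $\ell_\xi\le1$ on $Y$.

The covariates have *precision $b$*, for an integer $b$, if $u\in\mathbb Z^p$ and $\|u\|_1\le2^b$. Multiplying $u$ by a positive number does not change the decision, so this covers fixed-point data. We write $b=\infty$ for unrestricted real covariates.

### 3.3 Performance Measures

A learner receives i.i.d. examples from an unknown distribution and returns a policy $\pi$ with $\pi(x)\in Y_x$. The policy need not be linear. The *sample complexity* of a model is the least sample size with which some learner ensures, for every distribution, that
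$$\mathbb E\,\ell(\pi(x))\le\inf_w\mathbb E\,\ell(y_w(x))+\varepsilon$$
with probability at least $1-\delta$. Throughout, $\varepsilon,\delta\in(0,1/64)$, and we make the usual measurability assumptions.

The *pseudo-dimension* of a model is the largest $N$ for which there are examples $(x_i,\ell_i)$ and thresholds $\theta_i$ such that $(\mathbf 1[\ell_i(y_w(x_i))>\theta_i])_{i\le N}$ takes all $2^N$ values as $w$ varies. We use two standard results.

**Fact 1** ([15]). For a class of $[0,1]$-valued functions of pseudo-dimension $P$, a sample of size $O((P+\log(1/\delta))/\varepsilon^2)$ estimates all expectations simultaneously to within $\varepsilon$, with probability at least $1-\delta$. Hence empirical loss minimization has sample complexity of this order.

**Fact 2** ([16, Theorem 5.2]). Agnostically learning the class of all binary functions on $T\ge1$ points requires $\Omega((T+\log(1/\delta))/\varepsilon^2)$ examples.

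Both of our lower bounds reduce to Fact 2 through the following notion.

**Definition 1 (Free Bits).** A model has *$T$ free bits* if there are inputs $x_1,\dots,x_T$, not necessarily distinct, maps $\varphi_i:Y_{x_i}\to\{0,1\}$, and admissible examples $(x_i,\ell_i^0)$ and $(x_i,\ell_i^1)$ such that:

- (a) $\ell_i^c(y)\ge\mathbf 1[\varphi_i(y)\ne c]$ for all $i$, $c$ and $y$;
- (b) for every $\omega\in\{0,1\}^T$, some $w$ satisfies $\ell_i^c(y_w(x_i))=\mathbf 1[\omega_i\ne c]$ for all $i$ and $c$.

**Lemma 1 (Generic Lower Bound).** *A model with $T\ge1$ free bits has sample complexity $\Omega((T+\log(1/\delta))/\varepsilon^2)$.*

*Proof.* Take any distribution on $[T]\times\{0,1\}$. Convert each labeled point $(i,c)$ into the example $(x_i,\ell_i^c)$, run the learner to obtain $\pi$, and output the classifier $i\mapsto\varphi_i(\pi(x_i))$. By (a), its error is at most the expected loss of $\pi$. By (b), the best expected loss of a linear predictor is at most the error of the best classifier. So the excess error of our classifier is at most the excess loss of $\pi$, and Fact 2 applies. ∎

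## 4 Sample Complexity Guarantees

We first prove the upper bound for integer features (Section 4.1). We then show that it is nearly tight for predict-then-optimize (Section 4.2).

### 4.1 Upper Bound for Integer Features

Fix inputs $x_1,\dots,x_N$, and write $f_i$ and $\Psi_i$ for their base scores and feature maps. Define the aggregate feature vector
$$A(w)=\sum_{i=1}^N\Psi_i(y_w(x_i)).$$

The next lemma is a form of the classical fact that a vertex of a Minkowski sum decomposes uniquely. Its proof sums optimality inequalities, as in the usual argument that market-clearing prices support an efficient allocation (see [17] and [18, Theorem 1]).

**Lemma 2 (The Aggregate Determines the Decisions).** *If $A(w)=A(w')$, then $y_w(x_i)=y_{w'}(x_i)$ for all $i$.*

*Proof.* Write $y_i=y_w(x_i)$ and $y_i'=y_{w'}(x_i)$. For every $i$,
$$f_i(y_i)+\langle w,\Psi_i(y_i)\rangle\ \ge\ f_i(y_i')+\langle w,\Psi_i(y_i')\rangle. \tag{1}$$
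When we sum over $i$, the terms involving $w$ cancel, leaving $\sum_if_i(y_i)\ge\sum_if_i(y_i')$. Exchanging $w$ and $w'$ gives the reverse inequality. Hence (1) is an equality for every $i$.

So $y_i'$ is also a maximizer under $w$, and $y_i$ comes no later than $y_i'$ in the order. By symmetry, $y_i'$ comes no later than $y_i$. ∎

**Theorem 1 (Pseudo-Dimension with Integer Features).** *Every model with $L$-integral features has pseudo-dimension at most $2d\log_2(12L)$.*

*Proof.* Suppose that $N$ examples are shattered. We may assume $N\ge d$. Each $A(w)$ is an integer vector of $\ell_1$ norm at most $NL$. Choosing signs and then absolute values, there are at most
$$2^d\binom{NL+d}{d}\le\left(\frac{4eNL}{d}\right)^d$$
such vectors. By Lemma 2, this also bounds the number of decision sequences on the sample, and hence the number of loss sequences.

With $z=N/d$, shattering therefore gives $z\le\log_2(4eL)+\log_2z$. Since $\log_2z\le z/2+0.1$ for all $z>0$, we get
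$$z/2\le\log_2(4eL)+0.1\le\log_2(12L).\qquad∎$$

The same calculation recovers the standard bound for real features and at most $K$ decisions per input. The decisions on the sample are determined by the signs of $NK^2$ affine functions of $w$. For $N\ge d$, these have at most $\sum_{i\le d}2^i\binom{NK^2}{i}\le(2eNK^2/d)^d$ sign patterns. So the pseudo-dimension is at most
$$2d\log_2(12K^2). \tag{2}$$

Theorem 1 requires no structure of the loss or of the decision set. For instance, it gives pseudo-dimension $O(d\log n)$ for Viterbi decoding of hidden Markov models on inputs of length $n$. The same holds for parsing with weighted grammars in Chomsky normal form. In both cases the features count at most $2n$ transitions, emissions or rules.

### 4.2 Nearly Matching Bounds for Predict-then-Optimize

For $2\le K\le2^m$, let $\mathcal N$ be the largest sample complexity of the model of Section 3.2 at precision $b$, over all $Y\subseteq\{0,1\}^m$ with $|Y|\le K$. Put
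$$\beta=\min\{b,\log_2K\}.$$

**Theorem 2 (Sample Complexity at Each Precision).** *There are absolute constants $c,C,\beta_0>0$ with the following property. Suppose that $\beta\ge\max\{\beta_0,2\log_2m\}$, and let*
$$\rho=\exp\!\big(C(\log\beta)^{2/3}\log\log\beta\big)=\beta^{o(1)}.$$
*Then*
$$\mathcal N\le C\,\frac{mp\beta+\log(1/\delta)}{\varepsilon^2}.$$
*If also $p\ge\rho$, then*
$$\mathcal N\ge c\,\frac{mp\beta/\rho+\log(1/\delta)}{\varepsilon^2}.$$

*Proof sketch.* The upper bound follows from Theorem 1 and (2).

For the lower bound, take first $\beta=m$. We encode $m^{1-o(1)}$ real numbers in the rows of $W$. Each number equals the sum of the code symbols over each of $m^{1-o(1)}$ disjoint recovery sets. If the covariates multiply these sums by distinct powers of two, then a binary decision can form exponentially many multiples of the number. Against a quadratic penalty, the best multiple reveals $m^{1-o(1)}$ bits of it.

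The difficulty is to supply these multipliers with few covariates. We build a code in which all recovery sets of a given number lie in translates of one set of size $m^{o(1)}$. After scaling symbol $a$ by $2^a$, one covariate per element of this set suffices. Each block of $m^{o(1)}$ columns of $W$ then stores $m^{2-o(1)}$ free bits. Appendix A gives the complete proof. ∎

Taking $b=\infty$ and $K=2^m$ shows that $m^{2-o(1)}p/\varepsilon^2$ examples are necessary. So the bound of [1] is optimal for binary decisions up to a factor $m^{o(1)}$. With $b=O(\log m)$, the same feasible sets need only $O(mp\log m/\varepsilon^2)$ examples.

Theorem 1 also explains two features of the lower bound. First, the usual constructions take the covariates to be standard basis vectors, so they cannot give more than $O(mp\log m)$. Second, some condition on $p$ is necessary. When $p=1$, only the sign of $u$ matters, and the pseudo-dimension is $O(m\log m)$ even for real covariates.

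## 5 Application to Sequence Alignment

We now show that Theorem 1 is tight up to a constant for global alignment with a substitution matrix.

An input is a pair of sequences of length at most $n$ over an alphabet of $\sigma$ letters. A decision is an alignment, which matches positions of the two sequences without crossings. For each unordered pair of letters, one feature counts how often that pair is matched. Two further features count unmatched positions and gaps, so $d=\binom{\sigma+1}{2}+2$. An example includes a nonempty reference alignment, and the loss is the fraction of its matched pairs that the output misses.

**Theorem 3 (Sample Complexity of Alignment).** *For $\sigma\ge4$ and $n\ge16$, the pseudo-dimension is $\Theta(d\log n)$ and the sample complexity is $\Theta((d\log n+\log(1/\delta))/\varepsilon^2)$.*

*Proof.* The features are $4n$-integral, so Theorem 1 and Fact 1 give the upper bounds.

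For the lower bounds it suffices to find $\Omega(d\log n)$ free bits. Lemma 1 then bounds the sample complexity, and condition (b) shows that the examples $(x_i,\ell_i^0)$ are shattered. We pad with separators, as in the alignment gadgets of [19].

*Inputs.* Reserve three letters $\mathtt z,\mathtt f,\mathtt h$, and call the others ordinary. Let $M\ge2$ be the largest power of two with $2M^3\le n$. We create one input for each unordered pair $\{\alpha,\alpha'\}$ of ordinary letters, possibly equal, and each of the $\log_2M$ bit positions $i$.

The first sequence is
$$Z\ \alpha^M\mathtt h^{M^2}\ Z,\qquad\text{where } Z=\mathtt z^M\,\mathtt f\,\mathtt z^M .$$
The second consists of the blocks
$$B_\tau=(\alpha')^{\tau}\,\mathtt h^{M^2-\tau^2},\qquad \tau=0,\dots,M-1.$$
The blocks whose index has $i$-th bit 0 come first. One $\mathtt f$ separates them from the remaining blocks, and one $\mathtt z$ separates every other pair of consecutive blocks. Both sequences have length at most $2M^3$.

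*Scores.* Choose any target $\tau^*\in\{0,\dots,M-1\}$ for each pair $\{\alpha,\alpha'\}$, and give that pair score $2\tau^*$. Give $\{\mathtt h,\mathtt h\}$ score 1, and give $\{\mathtt z,\mathtt z\}$ and $\{\mathtt f,\mathtt f\}$ a large score $\Lambda$. All other pairs score $-1$. Unmatched positions and gaps score 0.

*Optimal alignments.* An optimal alignment uses no pair of score $-1$. For large $\Lambda$, it matches all $M-1$ separators of the second sequence. Since matches do not cross, a prefix of the separators is matched into the left copy of $Z$, and the rest into the right copy.

This split singles out one block $B_\tau$, and the middle of the first sequence can be matched only into that block. Every split is feasible, because every prefix and every suffix of the separators is a subsequence of $Z$. The best score with the split at $B_\tau$ is
$$(M-1)\Lambda+2\tau^*\tau+M^2-\tau^2,$$
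which is uniquely maximized at $\tau=\tau^*$. Hence the $\mathtt f$ of the second sequence is matched to the left $\mathtt f$ if bit $i$ of $\tau^*$ is 1, and to the right $\mathtt f$ otherwise.

*Free bits.* Let $\ell^1$ have the left match as its reference alignment, and let $\ell^0$ have the right match. Let $\varphi$ indicate that the left match is present. No alignment contains both matches, so (a) holds. The targets are arbitrary, so (b) holds. This gives $\binom{\sigma-2}{2}\log_2M=\Omega(d\log n)$ free bits. ∎

## 6 Conclusion and Future Work

We showed that each parameter of a linear objective costs at most the precision of the features or the logarithm of the number of decisions, whichever is smaller. This is tight up to a constant for sequence alignment. It is tight up to a subpolynomial factor for predict-then-optimize over binary decisions.

Three questions remain. We do not know whether the factor $\rho$ in Theorem 2 can be removed. Our lower bound does not cover a fixed number $p\ge2$ of real covariates. Finally, our feasible set is built for the proof, and particular families such as matchings may admit better bounds at high precision.

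## References

[1] O. El Balghiti, A. Elmachtoub, P. Grigas, A. Tewari. Generalization bounds in the predict-then-optimize framework. *NeurIPS*, 2019.

[2] M.-F. Balcan, D. DeBlasio, T. Dick, C. Kingsford, T. Sandholm, E. Vitercik. How much data is sufficient to learn high-performing algorithms? *STOC*, 2021. arXiv:1908.02894.

[3] A. Daniely, S. Shalev-Shwartz. Optimal learners for multiclass problems. *COLT*, 2014.

[4] A. Elmachtoub, P. Grigas. Smart "predict, then optimize". *Management Science*, 2022.

[5] Y. Hu, N. Kallus, X. Mao. Fast rates for contextual linear optimization. *Management Science*, 2022.

[6] C. Cortes, V. Kuznetsov, M. Mohri, S. Yang. Structured prediction theory based on factor graph complexity. *NeurIPS*, 2016.

[7] J. Hsu, J. Morgenstern, R. Rogers, A. Roth, R. Vohra. Do prices coordinate markets? *STOC*, 2016.

[8] L. Pachter, B. Sturmfels. Parametric inference for biological sequence analysis. *PNAS*, 2004.

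[9] P. Huggins, R. Yoshida. Parametric k-best alignment. arXiv:0809.1473, 2008.

[10] S. Elizalde, K. Woods. Bounds on the number of inference functions of a graphical model. *Statistica Sinica*, 2007.

[11] K. Efremenko. 3-query locally decodable codes of subexponential length. *SIAM Journal on Computing*, 2012.

[12] Z. Dvir, P. Gopalan, S. Yekhanin. Matching vector codes. *SIAM Journal on Computing*, 2011.

[13] F. Behrend. On sets of integers which contain no three terms in arithmetical progression. *PNAS*, 1946.

[14] U. Kortenkamp, J. Richter-Gebert, A. Sarangarajan, G. Ziegler. Extremal properties of 0/1-polytopes. *Discrete & Computational Geometry*, 1997.

[15] Y. Li, P. Long, A. Srinivasan. Improved bounds on the sample complexity of learning. *Journal of Computer and System Sciences*, 2001.

[16] M. Anthony, P. Bartlett. *Neural Network Learning: Theoretical Foundations*. Cambridge University Press, 1999.

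[17] H. Everett. Generalized Lagrange multiplier method for solving problems of optimum allocation of resources. *Operations Research*, 1963.

[18] D. Jalota, K. Gopalakrishnan, N. Azizan, R. Johari, M. Pavone. Online learning for traffic routing under unknown preferences. arXiv:2203.17150, 2022.

[19] K. Bringmann, M. Künnemann. Quadratic conditional lower bounds for string problems and dynamic time warping. *FOCS*, 2015.

## A Proof of Theorem 2

We first prove the upper bound. We then construct the code, turn it into a feasible set with many free bits, and choose its size. In this appendix, $n$ denotes the length of the code.

### A.1 Upper Bound

If $\beta=b$, the features $yu^\top$ are $m2^b$-integral, and $m2^b\le2^{2\beta}$. If $\beta=\log_2K$, then $K^2=2^{2\beta}$. By Theorem 1 in the first case and (2) in the second, the pseudo-dimension is at most $2mp(2\beta+\log_212)$. Fact 1 gives the claim.

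### A.2 A Code with Translated Recovery Sets

For an integer $t\ge2$, let $D=t^2$ and let $q$ be the least prime exceeding $D2^t$. By Bertrand's postulate, $q\le2D2^t$. Set
$$n=q^{D+1},\qquad r=q^{D-t},\qquad s=2^{D+1}q^t.$$

**Lemma 3 (Code Construction).** *There are an integer $k$ with $2^{t^3-2t}/t^2\le k\le n$, nonempty sets $R_{j,l}\subseteq\{0,\dots,n-1\}$ for $j\in[k]$ and $l\in[r]$, and sets $\Delta_j\subseteq\{0,\dots,n-1\}$ of size at most $s$, such that:*

- *(i) for each $j$, the sets $R_{j,1},\dots,R_{j,r}$ are disjoint;*
- *(ii) $a-\min R_{j,l}\in\Delta_j$ for every $a\in R_{j,l}$;*
- *(iii) for every $x\in\mathbb R^k$, there is $z\in\mathbb R^n$ with $\sum_{a\in R_{j,l}}z_a=x_j$ for all $j$ and $l$.*

*Proof.* The squared Euclidean norm takes at most $D4^t$ values on $\{0,\dots,2^t-1\}^D$. So this box contains distinct vectors $v_1,\dots,v_k$ of equal norm, with $2^{tD}/(D4^t)\le k\le2^{tD}\le n$. Write each in binary:
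$$v_j=\sum_{e=0}^{t-1}2^ev_{j,e},\qquad v_{j,e}\in\{0,1\}^D.$$

Work in $G=\mathbb F_q^{D+1}$. Define the nonzero linear functional $\chi_j(a)=\langle a,(v_j,1)\rangle$. Let $H_j\subseteq G$ be the span of the $t$ vectors
$$h_{j,e}=\big(v_{j,e},\,-\langle v_{j,e},v_j\rangle\big).$$

We claim that $\chi_{j'}$ vanishes on $H_j$ if and only if $j'=j$. We have
$$\chi_{j'}(h_{j,e})\equiv\langle v_{j,e},\,v_{j'}-v_j\rangle\pmod q ,$$
which is zero when $j'=j$. Conversely, suppose that it is zero modulo $q$ for every $e$. The integer on the right has absolute value less than $D2^t<q$, so it equals zero. Multiplying by $2^e$ and summing over $e$ gives $\langle v_j,v_{j'}-v_j\rangle=0$. Therefore
$$\|v_{j'}-v_j\|^2=\|v_{j'}\|^2-\|v_j\|^2-2\langle v_j,v_{j'}-v_j\rangle=0,$$
which proves the claim.

The kernel of $\chi_j$ has $q^D$ elements and contains $H_j$, and $|H_j|\le q^t$. So the kernel contains at least $r$ distinct cosets of $H_j$. Let $R_{j,1},\dots,R_{j,r}$ be such cosets. They satisfy (i).

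For (iii), define $\psi:\mathbb F_q\to\mathbb R$ by $\psi(0)=1$, $\psi(1)=-1$, and $\psi=0$ elsewhere. Put
$$z_a=\sum_{j'=1}^k\frac{x_{j'}}{|H_{j'}|}\,\psi(\chi_{j'}(a)),\qquad a\in G.$$
Now sum over $a\in R_{j,l}$. For $j'\ne j$, the claim shows that $\chi_{j'}$ takes every value equally often on this coset, so the term for $j'$ sums to zero. The term for $j$ sums to $x_j$, because $\chi_j=0$ on the coset.

Finally, identify $G$ with $\{0,\dots,n-1\}$ by reading coordinates as base-$q$ digits. Suppose that $a-a'=h$ in $G$. Then the integer difference of their $i$-th digits is $h_i$ or $h_i-q$. So, for a given $h$, the integer $a-a'$ has at most $2^{D+1}$ possible values. Let $\Delta_j$ be the set of nonnegative values that arise with $h\in H_j$. Then $|\Delta_j|\le2^{D+1}q^t=s$, and (ii) holds. ∎

### A.3 From the Code to Free Bits

We next use the code to build one feasible set on which each block of $s+2$ columns of $W$ controls many bits.

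**Lemma 4 (Feasible Set with Many Free Bits).** *Let $n,k,r,s$ be as in Lemma 3, and suppose that $m\ge2ns$ and $p\ge s+2$. There is a set $Y\subseteq\{0,1\}^m$ with $|Y|\le m2^n$ for which the predict-then-optimize model has at least*
$$mp\cdot\frac{kr}{16ns^2}$$
*free bits. The covariates used are integer vectors of $\ell_1$ norm at most $s2^n+m$.*

*Proof.* Let $g=\lfloor m/(2ns)\rfloor$ and $\mu_{j,l}=\min R_{j,l}$. Fix injections $\iota_j:\Delta_j\to[s]$. For $S\subseteq[r]$, define
$$\tau_j(S)=\sum_{l\in S}2^{\mu_{j,l}}.$$
By (i), the exponents are distinct. Hence $\tau_j$ is injective and takes values in $\{0,\dots,2^n-1\}$. For $(i,j)\in[g]\times[k]$, write $J(i,j)=(i-1)k+j$.

*The feasible set.* We use three kinds of coordinates:

- data coordinates $(i,a,\iota)\in[g]\times\{0,\dots,n-1\}\times[s]$;
- penalty coordinates $e\in\{0,\dots,2n-1\}$;
- selector coordinates $J\in[gk]$.

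Since $k\le n$ and $s\ge3$, there are $gns+2n+gk\le2gns\le m$ of them. All remaining coordinates are zero.

For $(i,j)\in[g]\times[k]$ and $S\subseteq[r]$, define the decision $y(i,j,S)$ as follows.

- Its data coordinates equal one exactly at $(i,a,\iota_j(a-\mu_{j,l}))$ for $l\in S$ and $a\in R_{j,l}$. This is well defined by (ii).
- Its penalty coordinates are the binary digits of $\tau_j(S)^2$.
- Its only nonzero selector coordinate is $J(i,j)$.

Let $Y$ be the set of these decisions. Then $|Y|=gk2^r\le m2^n$.

*The covariates.* For now, use only $s+2$ columns. Define $u^{i,j}\in\mathbb Z^{s+2}$ by
$$u^{i,j}_{\iota_j(\gamma)}=2^{n-\gamma}\ \ (\gamma\in\Delta_j),\qquad u^{i,j}_{s+1}=1,\qquad u^{i,j}_{s+2}=J(i,j),$$
with all other entries zero. Its $\ell_1$ norm is at most $s2^n+1+gk\le s2^n+m$.

*The parameters.* Choose arbitrary target sets $S_{i,j}\subseteq[r]$. For each $i$, property (iii) gives $z^i\in\mathbb R^n$ with
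$$\sum_{a\in R_{j,l}}z^i_a=2\tau_j(S_{i,j})\qquad\text{for all } j,l. \tag{3}$$
For $\Lambda>0$, let $W$ have the following entries, and zeros elsewhere.

- Data row $(i,a,\iota)$ has $2^{a-n}z^i_a$ in column $\iota$.
- Penalty row $e$ has $-2^e$ in column $s+1$.
- Selector row $J$ has $-\Lambda J^2$ in column $s+1$ and $2\Lambda J$ in column $s+2$.

*The optimal decisions.* We show that, for large $\Lambda$, the unique optimal decision on input $u^{i,j}$ is $y(i,j,S_{i,j})$.

Selector coordinate $J$ contributes
$$\Lambda\big(J(i,j)^2-(J-J(i,j))^2\big)$$
to the score. The other contributions do not depend on $\Lambda$, and there are finitely many inputs and decisions. So for large $\Lambda$, every optimal decision on $u^{i,j}$ has the form $y(i,j,S)$.

By (3), the data coordinates of such a decision contribute
$$\sum_{l\in S}\sum_{a\in R_{j,l}}2^{a-n}z^i_a\cdot2^{\,n-(a-\mu_{j,l})}
=\sum_{l\in S}2^{\mu_{j,l}}\sum_{a\in R_{j,l}}z_a^i
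=2\,\tau_j(S)\,\tau_j(S_{i,j}).$$
Its penalty coordinates contribute $-\tau_j(S)^2$. These two contributions add up to
$$\tau_j(S_{i,j})^2-\big(\tau_j(S)-\tau_j(S_{i,j})\big)^2 .$$
Since $\tau_j$ is injective, this is uniquely maximized at $S=S_{i,j}$.

*The free bits.* For each $(i,j,l)\in[g]\times[k]\times[r]$, take the input $u^{i,j}$. Let $\varphi(y)$ be the data coordinate $(i,\mu_{j,l},\iota_j(0))$ of $y$. By (i),
$$\varphi(y(i,j,S))=\mathbf 1[l\in S].$$
In particular, $\varphi$ takes both values on $Y$.

Take as reward vectors plus and minus the unit vector of this coordinate. Their losses are $\ell^1=1-\varphi$ and $\ell^0=\varphi$. Both are admissible, and they satisfy condition (a) of Definition 1. Condition (b) holds because the targets $S_{i,j}$ were arbitrary. We thus obtain $gkr$ free bits from $s+2$ columns.

Finally, split the $p$ columns into $\lfloor p/(s+2)\rfloor$ disjoint blocks of size $s+2$. Repeat the construction in each block with the same $Y$, using covariates that vanish outside that block. The blocks of $W$ can be chosen independently, so the number of free bits is
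$$\Big\lfloor\frac p{s+2}\Big\rfloor\,gkr\ \ge\ \frac p{4s}\cdot\frac m{4ns}\cdot kr.\qquad∎$$

### A.4 Choice of Parameters

It remains to fit the code within the allowed precision and number of decisions. Since $t\le\log_2q\le t+O(\log t)$, the code parameters satisfy
$$t^3\le\log_2n\le t^3+O(t^2\log t),\qquad \log_2s=O(t^2),\qquad \min\{\log_2k,\log_2r\}\ge t^3-O(t^2). \tag{4}$$

Let $t\ge2$ be the largest integer for which $8ns\le\beta$. It exists when $\beta_0$ is large enough. Applying (4) at $t$ and at $t+1$ gives
$$t^3\le\log_2\beta\le t^3+O(t^2\log t). \tag{5}$$

We check the hypotheses of Lemma 4. We have $2ns\le\beta\le\log_2K\le m$. By (4) and (5), $s+2\le\rho\le p$ when $C$ is large enough.

Because $m\le2^{\beta/2}$ and $s2^n\le2^{ns}\le2^{\beta/8}$, the resulting model satisfies
$$|Y|\le m2^n\le2^\beta\le K,\qquad\|u\|_1\le s2^n+m\le2^\beta\le2^b .$$
So it respects both the bound on the number of decisions and the bound on the precision.

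By (4) and (5), its number of free bits is at least
$$mp\cdot\frac{kr}{16ns^2}\ \ge\ mp\cdot2^{\,t^3-O(t^2\log t)}\ \ge\ mp\,\beta\cdot2^{-O(t^2\log t)}\ \ge\ \frac{mp\beta}{\rho},$$
again for large enough $C$. Lemma 1 now gives the lower bound and completes the proof of Theorem 2. ∎
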